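# Contextual Combinatorial Bandits With Changing Action Sets Via Uniformly Sampled Inducing Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SO'CLOK-UCB, the sparse Gaussian process (GP) algorithm of Nika, Elahi and Tekin for contextual combinatorial bandits with changing action sets. In each round it draws $s$ inducing points uniformly from its own past selections. It performs well in experiments but has no regret guarantee. We show that its performance depends on the order in which action sets arrive.

With i.i.d. action sets of bounded size and an exact oracle, the unmodified algorithm has regret $\tilde O(T\sqrt{(1+\gamma_s)/s})$ for every continuous kernel, where $\gamma_s$ is the maximum information gain. For the linear and RBF kernels this rate is tight up to logarithms, however exploration is tuned. With arbitrary action sets, the algorithm can have linear regret for the RBF kernel, even with $T^{0.99}$ inducing points and two arms per round. Raising the exploration parameter to about $T/s$ restores the rate $\tilde O(T/\sqrt s)$, and every polynomially smaller value fails. The i.i.d. analysis uses optimism only for the first $s$ observations. After that, it compares the algorithm with its own past policies.

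## 1 Introduction

In a contextual combinatorial bandit with changing action sets (C3-MAB), an agent repeatedly observes a set of base arms, selects a feasible subset, and sees a noisy outcome for each selected arm. Nika et al. (2025) model the mean outcomes by a GP and prove a regret bound for an upper confidence bound algorithm, O'CLOK-UCB. Since exact inference is slow, they recommend a sparse variant, SO'CLOK-UCB. It uses the variational posterior of Titsias (2009), with inducing points drawn uniformly from the contexts selected so far. Their analysis does not cover this variant.

This paper asks when that algorithm learns, and how its regret depends on the number of inducing points. Uniform sampling is well understood in regression, but a bandit algorithm samples from data that it has chosen itself. A rarely selected context is usually missing from the inducing set. Its outcomes still enter the posterior, which attributes them to other contexts. The resulting errors then decide which data are collected next.

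### 1.1 Our contributions

- **An upper bound for i.i.d. action sets (Theorem 1).** We bound the regret of the unmodified algorithm for every continuous kernel and every distribution of action sets. Polylogarithmically many inducing points give sublinear regret, even for Matérn kernels.
- **A matching lower bound (Theorem 2).** For the linear and RBF kernels, no choice of exploration parameters improves the rate beyond logarithms. In particular, guaranteeing the $\tilde O(\sqrt T)$ regret of the exact algorithm takes $\tilde\Omega(T)$ uniform inducing points.
- **Linear regret for arbitrary action sets (Theorem 3).** The prior is correct, the action sets are fixed in advance, and the inducing points are redrawn in every round.
- **The amount of exploration that repairs it (Theorem 4).** For the RBF kernel, an exploration parameter of about $T/s$ is sufficient. By Theorem 3 it is also necessary, up to a factor $T^{o(1)}$.

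### 1.2 Related work

Existing guarantees for sparse GP bandits choose the inducing points so that the approximate posterior stays close to the exact one. Calandriello et al. (2019) sample by ridge leverage scores, Zenati et al. (2022) treat the contextual case, and Vakili et al. (2022) obtain near-optimal regret with a batched algorithm. For designs independent of the noise, the last work also gives confidence intervals that widen with the spectral Nyström error. Uniform sampling is analysed in regression by Bach (2013) and Rudi et al. (2015). We know of no earlier regret bound, upper or lower, for uniform sampling from a bandit's own history.

Phan et al. (2019) show that adversarially chosen approximate posteriors can cause linear regret. Closest in spirit to Theorems 3 and 4 is Lattimore et al. (2020, Appendix E). There, LinUCB fails under a fixed misspecification and changing action sets, and wider intervals repair it. Our model is well specified and the approximation is redrawn in every round, so a lower bound has to survive all the redraws.

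Analyses of greedy algorithms also dispense with optimism, but they assume diverse contexts (Kannan et al., 2018; Bastani et al., 2021). We make no such assumption. Our proofs borrow the counterfactual counts of Xu and Zeevi (2020), the bucketing argument of Russo and Van Roy (2013), and the matrix supermartingale of Tropp (2011).

**Table 1.** Comparison for the RBF kernel with a bounded number of arms per round. The second row assumes that the mean outcome function has bounded RKHS norm.

| Work | Inducing points | Action sets | Regret |
|---|---|---|---|
| Nika et al. (2025) | All | Arbitrary | $\tilde O(\sqrt T)$ |
| Calandriello et al. (2019) | Leverage scores | Fixed | $\tilde O(\sqrt T)$ |
| **Theorems 1, 2** | $s$ uniform | I.i.d. | $\tilde\Theta(T/\sqrt s)$ |
| **Theorem 3** | $s$ uniform | Arbitrary | $\Omega(T)$ |
| **Theorems 2, 4** (raised $\beta_t$) | $s$ uniform | Arbitrary | $\tilde\Theta(T/\sqrt s)$ |

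Section 2 gives the setting, Section 3 the algorithm and Section 4 the results. Section 5 concludes, and Appendix A contains the proofs.

## 2 Problem formulation

### 2.1 Base arms, super arms and rewards

Base arms have contexts in a compact metric space $\mathcal X$. Selecting an arm with context $x$ reveals $f(x)+\eta$, with independent noise $\eta\sim\mathcal N(0,\sigma^2)$. The *action set* $A_t$ of round $t$ consists of at most $M$ base arms and a nonempty family of feasible super arms, each of size at most $K\le M$. Sums over $x\in S$ run over the base arms of $S$.

For a function $g$, write $u_g(S)=u((g(x))_{x\in S})$, where $u$ is known. The expected reward of $S$ is $u_f(S)$. We use the monotonicity and Lipschitz assumptions of Nika et al., together with a normalization.

**Assumption 1.** The function $u$ is nondecreasing in each coordinate, $u(0,\dots,0)=0$, and
$$|u_g(S)-u_{g'}(S)|\le B\sum_{x\in S}|g(x)-g'(x)|.$$

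### 2.2 The learning problem

Given $g$, an $\alpha$-approximation oracle returns a feasible $S$ with $u_g(S)\ge\alpha\max_{S'}u_g(S')$. Oracles are deterministic, and an oracle with $\alpha=1$ is *exact*. If $S_t$ is played in round $t$, the regret is
$$R_\alpha(T)=\sum_{t=1}^T\Big(\alpha\max_{S\text{ feasible in }A_t}u_f(S)-u_f(S_t)\Big).$$

The action sets are independent of $f$, of the noise and of the agent's randomness. They are either i.i.d. or an arbitrary fixed sequence. Expectations are over all sources of randomness, including $f$.

### 2.3 The GP prior and information gain

Let $f\sim\mathrm{GP}(0,k)$, where $k$ is known and continuous and $k(x,x)\le1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, let $\phi(x)=k(\cdot,x)$, and write $\|g\|_V^2=\langle g,Vg\rangle$. The maximum information gain
$$\gamma_n=\max_{x_1,\dots,x_n}\frac12\log\det\Big(I+\sigma^{-2}\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i)\Big)$$
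is nondecreasing and subadditive in $n$. We put
$$\Gamma_n=1+\gamma_n,\qquad N=KT,\qquad \ell=\log(3MT).$$

## 3 The learning algorithm

Let $(x_i,y_i)_{i\le n_t}$ be the observations made before round $t$, listed with multiplicity. Set
$$G_t=\sum_{i\le n_t}\phi(x_i)\otimes\phi(x_i),\qquad V_t=\sigma^2I+G_t.$$
The exact posterior variance is $\sigma_t^2(x)=\sigma^2\|\phi(x)\|^2_{V_t^{-1}}$.

Given inducing points $Z_t$, let $P_t$ be the orthogonal projection onto $\mathcal H_t=\operatorname{span}\{\phi(z):z\in Z_t\}$, and let $\tilde V_t=\sigma^2I+P_tG_tP_t$. In operator form (see Wild et al., 2021), the posterior of Titsias has mean and variance
$$\tilde\mu_t=\tilde V_t^{-1}P_t\sum_{i\le n_t}y_i\phi(x_i),\qquad \tilde\sigma_t^2(x)=\sigma^2\|\phi(x)\|^2_{\tilde V_t^{-1}}.$$
Splitting $\phi(x)$ along $\mathcal H_t^\perp$ and $\mathcal H_t$ gives $\tilde\sigma_t^2=\rho_t^2+\omega_t^2$, where
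$$\rho_t(x)=\|(I-P_t)\phi(x)\|,\qquad \omega_t(x)=\sigma\sup_{g\in\mathcal H_t,\ \|g\|_{V_t}\le1}|g(x)|\le\sigma_t(x).\tag{1}$$

**Algorithm 1 (SO'CLOK-UCB; Nika et al., 2025).** For $t=1,\dots,T$:

1. Draw $s$ of the $n_t$ past observations uniformly without replacement, and let $Z_t$ be their contexts. If $n_t\le s$, take all of them.
2. Form the index $U_t(x)=\tilde\mu_t(x)+\sqrt{\beta_t}\,\tilde\sigma_t(x)$.
3. Observe $A_t$, play the super arm $S_t$ that the oracle returns for $U_t$, and observe its outcomes.

The *standard schedule* is $\beta_t=2\log(M\pi^2t^2/(3\delta))$ for a fixed $\delta\in(0,1)$. We assume $K\le s\le N$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\sigma$ and $\delta$ and may change from line to line.

## 4 Regret bounds

### 4.1 I.i.d. action sets

**Theorem 1.** *Suppose that the action sets are i.i.d. and the oracle is exact. With the standard schedule,*
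$$\mathbb E R_1(T)\le CB\,\ell^{5/2}\,KT\sqrt{\frac{\bar M\,\Gamma_s}{s}},\qquad \bar M=\min\{M,\ K\Gamma_N\}.$$

The proof rests on a deterministic lemma. It says that an index policy which is accurate on its own past choices cannot fall far below its past average reward.

**Lemma 1.** *Fix one action set, an integer $t_0\in[1,T]$, and functions $h,U_1,\dots,U_T$. Let $S_t$ maximize $u_{U_t}$ over the feasible super arms, and let $w_t\ge|U_t-h|$. Define*
$$\bar v_t=\frac1t\sum_{\tau\le t}u_h(S_\tau),\qquad Q_t=\sum_{\tau<t}\sum_{x\in S_\tau}w_t(x)^2,\qquad W=\sum_{t=t_0+1}^T\frac1t\sum_{x\in S_t}w_t(x).$$
*Then*
$$\bar v_{t_0}-\bar v_T\le BW+B\sum_{t=t_0+1}^T\frac1t\sqrt{\frac{KQ_t}{t-1}}.\tag{2}$$
*If moreover $w_t\le a\sqrt t$ for all $t>t_0$, then*
$$W\le\Big(M(1+\log T)\sum_{t=t_0+1}^T\frac{Q_t}{t^2}\Big)^{1/2}+2a\sqrt{KM}.\tag{3}$$

**Remark 1.** Lemma 1 does not require $U_t$ to be an upper confidence bound. The posterior is exact for the first $s$ observations, and the algorithm learns a good policy during that time. Later errors enter (2) with weight $1/t$, so they accumulate only logarithmically.

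In the worst case, the later observations bring no further improvement.

**Theorem 2.** *Let $K=1$, $M=2$ and $u(y)=y$. Consider either of the following cases:*

- *the linear kernel on the unit ball of $\mathbb R^D$, with $D\ge3$ and $J=\lfloor D/3\rfloor$;*
- *a unit-variance RBF kernel, or Matérn kernel with $\nu>1$, on $[0,1]^D$, with $J=1$.*

*There are $c,C>0$ such that, whenever $CJ\le s\le T/C$, some i.i.d. law of action sets gives*
$$\mathbb ER_1(T)\ge cT\sqrt{J/s}$$
*for every schedule $\beta_t\ge0$. The constants depend only on $\sigma$ and, in the second case, on the kernel.*

### 4.2 Arbitrary action sets

**Theorem 3.** *Let $k(x,x')=e^{-\|x-x'\|^2/2}$ on $[0,1]^2$, with $K=1$, $M=2$ and $u(y)=y$. For every $\kappa\in(0,1)$ there are $p_\kappa>0$ and $T_0=T_0(\kappa,\sigma)$ with the following property. If*
$$T\ge T_0,\qquad s\ge\log T,\qquad \beta\ge1,\qquad s\beta\le T^{1-\kappa},$$
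*then some fixed sequence of action sets gives*
$$\mathbb P\big(R_1(T)\ge T/2\big)\ge p_\kappa$$
*for every schedule with $0\le\beta_t\le\beta$.*

**Remark 2.** Take $s=\lfloor T^{0.99}\rfloor$ and the standard schedule. The sequence of Theorem 3 causes linear regret. If action sets are instead drawn i.i.d. from that same list, Theorem 1 gives regret $\tilde O(T^{0.505})$.

**Theorem 4.** *There is a constant $C_0$ such that, with $\beta_t\equiv C_0\ell^2\Gamma_sN/s$, every sequence of action sets and every $\alpha$-approximation oracle satisfy*
$$\mathbb ER_\alpha(T)\le CB\,\ell\,\Gamma_{N^2}\,KT\sqrt{K/s}.$$

For the linear, RBF and Matérn kernels, $\gamma_n$ is $O(D\log(1+n))$, $O(\log^{D+1}(1+n))$ and $\tilde O(n^{D/(2\nu+D)})$, respectively (Srinivas et al., 2012; Vakili et al., 2021). Substitution gives explicit rates.

**Corollary 1.** *On the domains of Theorem 2 and under the conditions of Theorem 1, the expected regret is:*

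- *$\tilde O\big(KT\sqrt{\min\{M,KD\}\,D/s}\big)$ for the linear kernel;*
- *$\tilde O\big(K^{3/2}T/\sqrt s\big)$ for the RBF kernel;*
- *$\tilde O\big(K\sqrt M\,T s^{-\nu/(2\nu+D)}\big)$ for the Matérn kernel.*

*With the schedule of Theorem 4, the RBF rate holds for arbitrary action sets. For $K=1$ and $M=2$, the linear and RBF rates match Theorem 2 up to logarithms.*

## 5 Conclusion

With i.i.d. action sets, uniform inducing points preserve the per-round regret guarantee that the exact algorithm has after $s$ observations. For the linear and RBF kernels they achieve no more in the worst case. With arbitrary action sets they can fail altogether, unless exploration is greatly increased.

Some gaps remain. Our Matérn bounds do not match, we have not optimized the dependence on $K$ and $M$, and Theorem 1 needs an exact oracle. The hard instances depend on $s$, so a particular instance may behave better. Theorem 3 is asymptotic, has a small constant $p_\kappa$, and uses nearly coincident contexts in exact arithmetic.

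## Appendix A: Missing proofs

### A.1 Auxiliary lemmas

We use three published results.

**(F1)** (Nika et al., 2025, Lemma 1, with $\lambda^*(K)\le K$.) Every sequence of super arms satisfies
$$\sum_{\tau\le t}\sum_{x\in S_\tau}\sigma_\tau^2(x)\le2(K+\sigma^2)\gamma_{Kt}.$$

**(F2)** (Abbasi-Yadkori et al., 2011, Theorem 1.) With probability at least $1-p$, for all $t\le T$,
$$\Big\|\sum_{i\le n_t}\eta_i\phi(x_i)\Big\|^2_{V_t^{-1}}\le2\sigma^2\big(\gamma_{n_t}+\log(1/p)\big).$$
Given the action sets, all features lie in a finite-dimensional space, so the finite-dimensional theorem applies.

**(F3)** (A consequence of Lieb's theorem; see Tropp, 2011.) For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}.$$

We first replace $f$ by an element of $\mathcal H$ that does not depend on the run of the algorithm.

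**Lemma 2.** *There are a deterministic projection $\Pi$ of rank $d\le3\gamma_s$ and a random $h\in\mathcal H$, determined by $f$, such that $\|h\|^2\sim\chi^2_d$. For every $x$, the difference $f(x)-h(x)$ is a centered Gaussian with variance*
$$\|(I-\Pi)\phi(x)\|^2\le C\gamma_s/s.$$

*Proof.* Choose $\bar x_1,\dots,\bar x_s$ successively, each maximizing the posterior variance given noisy observations at the earlier ones. Let $v_1\ge\dots\ge v_s$ be these maxima, and let $\Lambda=I+\sigma^{-2}\sum_j\phi(\bar x_j)\otimes\phi(\bar x_j)$. Then
$$\sum_j\frac{v_j}{1+\sigma^2}\le\sum_j\log(1+v_j/\sigma^2)=\log\det\Lambda\le2\gamma_s.$$
Hence $\|\phi(x)\|^2_{\Lambda^{-1}}\le v_s\le C\gamma_s/s$ for all $x$.

Let $\Pi$ project onto the eigenspaces of $\Lambda$ with eigenvalue at least $2$. Then $d\log2\le2\gamma_s$ and $I-\Pi\preceq2\Lambda^{-1}$, which gives both bounds.

An orthonormal basis of the range of $\Pi$ has the form $e_j=\sum_ic_{ji}\phi(\bar x_i)$. The variables $\xi_j=\sum_ic_{ji}f(\bar x_i)$ are independent standard Gaussians with $\operatorname{Cov}(\xi_j,f(x))=e_j(x)$. Take $h=\sum_j\xi_je_j$. ∎

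**Lemma 3.** *Let $X_1,\dots,X_n$ be adapted positive semidefinite operators on a separable Hilbert space, each with trace at most $1$. With probability at least $1-p$,*
$$\sum_i\mathbb E_{i-1}X_i\preceq2\sum_iX_i+2\log\big((n+1)/p\big)I.$$

*Proof.* Suppose first that the dimension is finite. Since $e^{-X_i}\preceq I-X_i/2$, we have $\log\mathbb E_{i-1}e^{-X_i}\preceq-\frac12\mathbb E_{i-1}X_i$. Let $Y=\sum_i(\frac12\mathbb E_{i-1}X_i-X_i)$. Applying (F3) repeatedly gives $\mathbb E\operatorname{tr}(e^Y-I)\le0$.

Because $Y\succeq-\sum_iX_i$, the negative eigenvalues of $Y$ sum to at least $-n$. Thus $\operatorname{tr}(e^Y-I)\ge e^{\lambda_{\max}(Y)}-1-n$, and so $\mathbb Ee^{\lambda_{\max}(Y)}\le n+1$.

This bound extends to infinite dimension by compressing to increasing finite-dimensional subspaces and using monotone convergence. Markov's inequality completes the proof. ∎

Let $\pi_t(A)$ be the super arm that the oracle returns for the index $U_t$ on an action set $A$. In the i.i.d. case, let $A_0$ be an additional independent action set, let $\mathbb E_0$ denote expectation over $A_0$ alone, and put
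$$\bar G_t=\sum_{\tau<t}\mathbb E_0\sum_{x\in\pi_\tau(A_0)}\phi(x)\otimes\phi(x).$$

**Lemma 4.** *For any schedule, there is an event $\mathcal E$ of probability at least $1-1/(MT)$, not involving $A_0$, on which the following hold for all $t\le T$.*

1. *$\|h\|^2\le C\ell\Gamma_s$. Every offered context has $f(x)^2\le C\ell$ and $(f-h)(x)^2\le C\ell\Gamma_s/s$.*
2. *$\|\sum_{i\le n_t}\eta_i\phi(x_i)\|^2_{V_t^{-1}}\le C(\gamma_{n_t}+\ell)$.*
3. *$\|(I-P_t)G_t(I-P_t)\|\le C\ell n_t/s$.*
4. *$\sum_{i\le n_t}\min\{1,N\rho_t^2(x_i)/\sigma^2\}\le C\ell\Gamma_{N^2}N/s$.*
5. *In the i.i.d. case, $\bar G_t\preceq CK\ell\,V_t$.*

*Proof.* We take a union bound, allowing failure probability $1/(5MT^2)$ for each item and round. Item 1 follows from Lemma 2 and Gaussian tail bounds. Item 2 is (F2).

For item 5, apply Lemma 3 to $K^{-1}\sum_{x\in S_\tau}\phi(x)\otimes\phi(x)$, conditioning at step $\tau$ on the past and on $Z_\tau$. This gives $\bar G_t\preceq2G_t+CK\ell I$.

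The left sides of items 3 and 4 vanish if $n_t\le s$. Otherwise, condition on the history. Draw $s$ observations independently and uniformly, with contexts $z_1,\dots,z_s$, and then add uniformly chosen observations until $s$ distinct ones have been drawn. By symmetry, this produces $Z_t$ with the correct law. Lemma 3 gives
$$\frac s{n_t}G_t\preceq2\sum_j\phi(z_j)\otimes\phi(z_j)+C\ell I.$$
Since $(I-P_t)\phi(z_j)=0$, item 3 follows.

For item 4, let $\rho^{(j)}(x)\ge\rho_t(x)$ be the distance from $\phi(x)$ to the span of $\phi(z_1),\dots,\phi(z_{j-1})$. Put $q_j=\min\{1,N(\rho^{(j)})^2/\sigma^2\}$. The matrix determinant lemma and $\min\{1,y\}\le2\log(1+y)$ give
$$\sum_jq_j(z_j)\le2\log\det\Big(I+N\sigma^{-2}\sum_j\phi(z_j)\otimes\phi(z_j)\Big)\le4\gamma_{N^2},$$
where the last step repeats each $z_j$ exactly $N$ times. Given $z_1,\dots,z_{j-1}$, the mean of $q_j(z_j)$ is at least $1/n_t$ times the sum in item 4. The scalar case of Lemma 3 now proves item 4. ∎

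From now on, let
$$\varepsilon=\ell\sqrt{\Gamma_s/s},\qquad \bar n_t=\max\{Kt,s\}.$$

**Lemma 5.** *On $\mathcal E$, for all $t\le T$,*
$$\|\tilde\mu_t-P_th\|_{V_t}+\|h-P_th\|_{V_t}+\|h\|\le C\varepsilon\sqrt{\bar n_t},\tag{4}$$
$$V_t\preceq C\ell(\bar n_t/s)\,\tilde V_t.\tag{5}$$

*Proof.* Item 3 gives $\|h-P_th\|_{V_t}^2\le(\sigma^2+C\ell n_t/s)\|h\|^2$. With item 1, this bounds the last two terms of (4).

Let $g=\tilde\mu_t-P_th\in\mathcal H_t$. The definition of $\tilde\mu_t$ gives $\langle g,V_t\tilde\mu_t\rangle=\sum_iy_ig(x_i)$, and therefore
$$\|g\|_{V_t}^2=\sum_i\eta_ig(x_i)+\sum_i(f-P_th)(x_i)\,g(x_i)-\sigma^2\langle P_th,g\rangle.$$
By Cauchy–Schwarz,
$$\|g\|_{V_t}\le\Big\|\sum_i\eta_i\phi(x_i)\Big\|_{V_t^{-1}}+\sqrt{n_t}\max_i|(f-h)(x_i)|+\|h-P_th\|_{V_t}+\sigma\|h\|.$$
Each term is at most $C\varepsilon\sqrt{\bar n_t}$, since subadditivity gives $\gamma_{n_t}\le2\gamma_s\bar n_t/s$.

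Finally, (5) follows from item 3 and $G_t\preceq2P_tG_tP_t+2(I-P_t)G_t(I-P_t)$. ∎

### A.2 Proof of Lemma 1

For $\tau<t$ we have $u_{U_t}(S_t)\ge u_{U_t}(S_\tau)$. The Lipschitz condition then gives
$$u_h(S_\tau)-u_h(S_t)\le B\sum_{x\in S_t}w_t(x)+B\sum_{x\in S_\tau}w_t(x).$$
Average over $\tau<t$. By Cauchy–Schwarz, the average of the last sum is at most $\sqrt{KQ_t/(t-1)}$. Since $\bar v_{t-1}-\bar v_t=(\bar v_{t-1}-u_h(S_t))/t$, summing over $t>t_0$ proves (2).

For (3), let $m_t(x)$ be the number of $\tau<t$ with $x\in S_\tau$, so that $Q_t=\sum_xm_t(x)w_t(x)^2$. The terms of $W$ with $m_t(x)\ge1$ sum to at most
$$\Big(\sum_t\sum_{x\in S_t:\,m_t(x)\ge1}\frac1{m_t(x)}\Big)^{1/2}\Big(\sum_{t>t_0}\frac{Q_t}{t^2}\Big)^{1/2}.$$
Each base arm contributes at most $1+\log T$ to the first sum, as in Xu and Zeevi (2020).

At most $M$ terms of $W$ have $m_t(x)=0$. The $j$-th of these occurs in a round $t\ge j/K$, so it is at most $a\sqrt{K/j}$. Their sum is at most $2a\sqrt{KM}$. ∎

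### A.3 Proof of Theorem 1

Let $t_0=\lceil s/K\rceil$. Note that $\beta_t\le C\ell$ and $\bar M\ge K$.

*Step 1: the initial rounds.* For $t\le t_0$ we have $n_t<s$, so the posterior is exact. Let
$$\Xi_t=\sum_x\big(|f(x)-\tilde\mu_t(x)|-\sqrt{\beta_t}\,\sigma_t(x)\big)_+,$$
where the sum is over the available base arms. The Gaussian posterior gives $\mathbb E\Xi_t\le Me^{-\beta_t/2}\le t^{-2}$.

For any feasible $S$, Assumption 1 and the choice of $S_t$ give
$$u_f(S)\le u_{U_t}(S_t)+B\Xi_t\le u_f(S_t)+2B\Xi_t+2B\sqrt{\beta_t}\sum_{x\in S_t}\sigma_t(x).$$
Using (F1), Cauchy–Schwarz and $s\le Kt_0\le2s$, we obtain
$$\frac{\mathbb ER_1(t_0)}{t_0}\le CBK\sqrt{K\ell\Gamma_s/s}.\tag{6}$$

*Step 2: reduction to one action set.* Both $A_t$ and $A_0$ are independent of $(f,U_t)$. The expected regret of round $t$ therefore equals the expected regret of $\pi_t(A_0)$ on $A_0$. Apply Lemma 1 to $A_0$, with super arms $\pi_t(A_0)$ and
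$$w_t=|\tilde\mu_t-h|+\sqrt{\beta_t}\,\tilde\sigma_t.$$

By Lemma 2, the expected maximum of $|f-h|$ over the base arms of $A_0$ is at most $C\varepsilon$. Hence
$$\frac{\mathbb ER_1(T)}T\le\frac{\mathbb ER_1(t_0)}{t_0}+\mathbb E[\bar v_{t_0}-\bar v_T]+CBK\varepsilon.\tag{7}$$
Since $|\bar v_t|\le BK\|h\|$, the event $\mathcal E^c$ contributes at most $2BK\sqrt{d/(MT)}\le CBK\varepsilon$ to the middle term.

*Step 3: accuracy of the index.* Work on $\mathcal E$ with $t>t_0$, so that $\bar n_t=Kt$. Every $g\in\mathcal H$ satisfies $|g(x)|\le\|g\|_{V_t}\sigma_t(x)/\sigma$. Together with (4) and (5), this gives
$$w_t(x)\le C\varepsilon\sqrt{Kt}\,\sigma_t(x)\le C\varepsilon\sqrt{Kt}\qquad\text{for all }x.\tag{8}$$

Let $F=\tilde V_t^{-1/2}\bar G_t\tilde V_t^{-1/2}$. By the definition of $\bar G_t$,
$$\mathbb E_0Q_t\le2\|\tilde\mu_t-h\|^2_{\bar G_t}+2\beta_t\sigma^2\operatorname{tr}F.$$
By item 5 of Lemma 4 and (4), the first term is at most $CK^2\ell\varepsilon^2t$.

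We bound the trace in two parts. By item 5 and (5), each of the $d$ largest eigenvalues of $F$ is at most $CK^2\ell^2t/s$. The nonzero eigenvalues of $F$ are those of $\bar G_t^{1/2}\tilde V_t^{-1}\bar G_t^{1/2}\preceq\sigma^{-2}\bar G_t$. By Ky Fan's principle and Lemma 2, the remaining eigenvalues therefore sum to at most
$$\sigma^{-2}\operatorname{tr}\big((I-\Pi)\bar G_t\big)\le CKt\gamma_s/s.$$
Thus $\operatorname{tr}F\le CK^2\varepsilon^2t$, and
$$\mathbb E_0Q_t\le CK^2\ell\varepsilon^2t.\tag{9}$$

*Step 4: summation.* By (9) and Jensen's inequality, the last term of (2) has expectation on $\mathcal E$ at most $CBK^{3/2}\ell^{3/2}\varepsilon$.

We bound $W$ in two ways. First, (3), (8) and (9) give
$$\mathbb E[\mathbf 1_{\mathcal E}W]\le CK\sqrt M\,\ell^{3/2}\varepsilon.$$
Second, use the first inequality of (8), drop the indicator, and replace $A_0$ by $A_t$ in each expectation. Cauchy–Schwarz and (F1) give
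$$\mathbb E[\mathbf 1_{\mathcal E}W]\le C\varepsilon\,\mathbb E\sum_t\sqrt{K/t}\sum_{x\in S_t}\sigma_t(x)\le CK\sqrt{K\Gamma_N\ell}\;\varepsilon.$$

Hence $\mathbb E[\bar v_{t_0}-\bar v_T]\le CBK\sqrt{\bar M}\,\ell^{3/2}\varepsilon$. Combining this with (6) and (7) proves the theorem. ∎

### A.4 Proof of Theorem 2

Let $\Delta=\sqrt{J/s}$. By taking $C$ large, we may assume that $\Delta$ is small and $T/s$ is large.

*Step 1: the contexts.* We construct $J$ triples $(x_+,x_-,b)$ whose features span mutually orthogonal subspaces. For each triple there are orthonormal $e_0,e_1,e_2$ with
$$\phi(x_\pm)=ae_0\pm\Delta e_1,\qquad \phi(b)=pe_0+qe_1+re_2,$$
where $a=\sqrt{1-\Delta^2}$, $p\ge0$ and $q,r\ge c$.

For the linear kernel, use disjoint triples of coordinates, with $p=0$ and $q=r=1/\sqrt2$.

For the other kernels, write $k(x,x')=k_0(\|x-x'\|)$. Let $x_0$ be the center of the cube and $e$ a coordinate vector. Take $x_\pm=x_0\pm ye$ and $b=x_0+e/4$, where $y>0$ solves $1-k_0(2y)=2\Delta^2$. Let $e_0$ and $e_1$ be the normalized sum and difference of $\phi(x_+)$ and $\phi(x_-)$. Then $p\ge0$, and as $y\to0$,
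$$q=\frac{k_0(\frac14-y)-k_0(\frac14+y)}{2\Delta}\to\frac{|k_0'(\frac14)|}{\sqrt{|k_0''(0)|}}>0,\qquad r^2\to\operatorname{Var}\big(f(b)\mid f(x_0),\partial_ef(x_0)\big).$$
The last variance is positive because the spectral density is positive everywhere.

In each round, choose a triple uniformly. Offer $\{b\}$, $\{x_-\}$, $\{x_-,x_+\}$ or $\{x_+\}$, with probabilities $\Delta^2$, $\frac18$, $\frac18$ and $\frac34-\Delta^2$ respectively. Exactly one offered arm must be played.

*Step 2: an event of constant probability.* Fix a triple and a round $t$ with $n=t-1\ge T/2$, and put $n'=n/J$. Let $m_+,m_-,m_b$ count the past observations at the three contexts, and let $\bar\eta_+,\bar\eta_-,\bar\eta_b$ be the corresponding sums of noise. Generate the noise in advance, as a separate sequence for each context. Write
$$f(x_\pm)=a\theta_0\pm\Delta\theta_1,\qquad f(b)=p\theta_0+q\theta_1+r\theta_2,$$
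with independent standard Gaussians $\theta_j$. Consider three independent events.

- By Chebyshev's inequality, with probability at least $1/2$ the action sets force the following, whatever the agent does:
$$n'/16\le m_-\le n'/2\le m_+\le n',\qquad n/(2s)\le m_b\le2n/s.$$
- By Kolmogorov's inequality, with probability at least $2/3$ each noise sequence has all partial sums up to length $m$ bounded by $3\sigma\sqrt m$. Here $m=n'$ for $x_\pm$ and $m=2n/s$ for $b$. With the first event, this gives $|\bar\eta_j|\le12\sigma\sqrt{m_j}$ for $j\in\{+,-,b\}$.
- With constant probability, $|\theta_0|\le1$, $\theta_1\in[1,2]$ and $\theta_2\le-C_1$. The constant $C_1$ is chosen below.

Given these events and the history, $Z_t$ omits $b$ with probability at least $(1-4/s)^s\ge e^{-8}$. It omits $x_+$ or $x_-$ with probability at most $2e^{-s/(16J)}\le e^{-8}/2$. So with probability at least $c$, all three events hold and $Z_t$ contains $x_+$ and $x_-$ but not $b$.

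*Step 3: the wrong arm has the larger index.* On this event, the part of $\mathcal H_t$ belonging to the triple is $\operatorname{span}(e_0,e_1)$. Put $v_\pm=(a,\pm\Delta)$, $v_b=(p,q)$ and $\theta=(\theta_0,\theta_1)$. On this subspace, $\tilde V_t$ is the matrix $H=\sigma^2I+\sum_jm_jv_jv_j^\top$, and the coordinates of $\tilde\mu_t$ are
$$\hat\theta=\theta-\sigma^2H^{-1}\theta+\sum_j\bar\eta_jH^{-1}v_j+m_br\theta_2H^{-1}v_b.$$
Since $\|H^{-1}v_j\|\le1/(\sigma\sqrt{m_j})$, we get
$$\hat\theta_1\le41+m_br\theta_2(H^{-1}v_b)_1.$$

We have $H_{00}\le Cn'$ and $H_{11}\le Cm_b$, using $n'\Delta^2=n/s\le2m_b$. Also $H_{01}=(m_+-m_-)a\Delta+m_bpq\ge0$. Hence
$$(H^{-1}v_b)_1=\frac{H_{00}q-H_{01}p}{\det H}\ge\frac{(m_++m_-)\,a\,(aq-p\Delta)}{H_{00}H_{11}}\ge\frac c{m_b}.$$
For large $C_1$ it follows that $\hat\theta_1<0$, that is, $\tilde\mu_t(x_-)>\tilde\mu_t(x_+)$. Moreover,
$$\tilde\sigma_t^2(x_-)-\tilde\sigma_t^2(x_+)=\frac{4\sigma^2a\Delta H_{01}}{\det H}\ge0.$$
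Thus $U_t(x_-)>U_t(x_+)$ for every $\beta_t\ge0$.

Independently of this event, the pair is offered with probability $1/(8J)$, and the agent then loses $2\Delta\theta_1\ge2\Delta$. Regret is nonnegative in every round. Summing over the triples and over the rounds with $t-1\ge T/2$ gives $\mathbb ER_1(T)\ge cT\Delta$. ∎

### A.5 Proof of Theorem 3

All asymptotic statements are as $T\to\infty$ with $\kappa$ and $\sigma$ fixed, uniformly in the admissible $s$ and $\beta$.

*Step 1: the action sets.* Put $L=\lceil2/\kappa\rceil$ and $m=\lceil\beta\log^2T\rceil=o(T)$. Define
$$o=(0,0),\qquad x^*=(1,0),\qquad b_j=(1,j/L)\ \ (1\le j\le L),\qquad a_t=(t/T^4,0).$$
The action sets come in three phases.

1. In the first $Lm$ rounds, offer each singleton $\{b_j\}$ exactly $m$ times.
2. Up to round $\lfloor T/2\rfloor$, offer $\{a_t\}$.
3. In every later round, offer $\{a_t,x^*\}$.

Consider a *reference run* that never selects $x^*$, with the same $f$, noise and sampled observation indices as the algorithm. Its design is deterministic. If $U_t(x^*)<U_t(a_t)$ in the reference run for all $t>\lfloor T/2\rfloor$, then by induction the algorithm follows it. We work with the reference run and with such $t$.

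The probability that round $t$ samples at least $L$ of the first $Lm$ observations is at most $(3Lms/T)^L=o(1/T)$. So with probability $1-o(1)$, every $Z_t$ omits some $b_j$ and contains at least $s'=s-L$ of the distinct points $a_\tau$. Assume this from now on.

*Step 2: the residuals are small.* Let $g\perp\mathcal H_t$ have unit norm. Then $y\mapsto g(y,0)$ has at least $s'$ distinct zeros in $[0,1]$. By the reproducing property, its derivative of order $s'$ is bounded by $\sqrt{(2s'-1)!!}\le\sqrt{2^{s'}s'!}$. The remainder formula for polynomial interpolation gives $|g(x^*)|\le\sqrt{2^{s'}/s'!}$.

Since $s'\ge\log T-L$, we get $\rho_t(x^*)\le T^{-2}$ for large $T$. Also $\|\phi(x)-\phi(x')\|\le\|x-x'\|$, so $\rho_t(o)$ and $\rho_t(a_t)$ are at most $T^{-3}$.

*Step 3: the sparse posterior is confident.* Every $g\in\mathcal H_t$ satisfies
$$g(1,y)=e^{-y^2/2}\sum_{j\in\mathcal J}c_je^{jy/L},\qquad \mathcal J=\{0\}\cup\{j:b_j\in Z_t\}.$$
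Here $|\mathcal J|\le L$. A nontrivial sum of at most $L$ distinct real exponentials has at most $L-1$ real zeros. The values $g(b_1),\dots,g(b_L)$ therefore determine the coefficients $c_j$, and hence $g(x^*)$.

There are finitely many sets $\mathcal J$, so for a constant $C_L$ depending only on $L$,
$$g(x^*)^2\le C_L\sum_jg(b_j)^2\le\frac{C_L}m\|g\|_{V_t}^2.$$
At least $T/4$ past contexts lie within $T^{-3}$ of $a_t$, so also $g(a_t)^2=O(1/T)\|g\|_{V_t}^2$. By (1) and Step 2, for $x\in\{x^*,a_t\}$ and large $T$,
$$\omega_t^2(x)\le\sigma^2C_L/m,\qquad \sqrt\beta\,\tilde\sigma_t(x)=o(1).\tag{10}$$

*Step 4: the sparse mean is wrong.* Define $\zeta$ by $\zeta(1+3\sqrt{LC_L})=0.1$, and consider the event
$$f(x^*)\ge1,\qquad |f(x)+k(x,x^*)|\le\zeta\ \text{ for all }x\in\{o,b_1,\dots,b_L\}.$$
The RBF Gram matrix at distinct points is nonsingular, so this event has a probability $2p_\kappa>0$ that does not depend on $T$. By Chebyshev's inequality, $\max_\tau|f(a_\tau)-f(o)|\le T^{-2}$ with probability $1-o(1)$. Assume both events.

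Let $\lambda=f(o)+e^{-1/2}$, so that $|\lambda|\le\zeta$. Put $g_0=-\phi(x^*)+\lambda\phi(o)$ and $g=P_tg_0$. Then $g_0(o)=f(o)$ and $\|g\|\le2$, and Step 2 gives $\|g-g_0\|\le2T^{-2}$. Hence $|f-g|\le3\zeta$ at each $b_j$, and $|f-g|=O(T^{-2})$ at each $a_\tau$.

For $x\in\{x^*,a_t\}$, let $\psi=\tilde V_t^{-1}P_t\phi(x)$. Then
$$\tilde\mu_t(x)-g(x)=\sum_i\psi(x_i)(f-g)(x_i)+\sum_i\psi(x_i)\eta_i-\sigma^2\langle\psi,g\rangle,$$
and by (10),
$$\sum_i\psi(x_i)^2+\sigma^2\|\psi\|^2=\omega_t^2(x)/\sigma^2\le C_L/m.$$
By Cauchy–Schwarz, the first term has absolute value at most $3\zeta\sqrt{LC_L}+o(1)$, and the third is $o(1)$.

In the reference run, $\psi$ is independent of the noise. So with probability $1-o(1)$, the second term has absolute value at most $2\sigma\sqrt{C_L\log T/m}=o(1)$, for all $t$ and both choices of $x$.

Together with (10), this gives $|U_t(x)+k(x,x^*)|\le0.1+o(1)$. For large $T$,
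$$U_t(x^*)\le-0.9+o(1)<-e^{-1/2}-0.1-o(1)\le U_t(a_t).$$
The algorithm thus never selects $x^*$, although $f(x^*)\ge1$ and $f(a_t)<0$. Its regret is at least $T/2$ with probability at least $2p_\kappa-o(1)\ge p_\kappa$. ∎

### A.6 Proof of Theorem 4

Write $\beta=C_0\varepsilon^2N$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $CBN\sqrt{\ell/(MT)}\le CBN\varepsilon$ to the expected regret. We now work on $\mathcal E$.

By (1) and (4), if $C_0$ is large enough, then
$$|\tilde\mu_t(x)-h(x)|\le\|\tilde\mu_t-P_th\|_{V_t}\,\omega_t(x)/\sigma+\|h\|\rho_t(x)\le\sqrt\beta\,\tilde\sigma_t(x).$$
Hence $h\le U_t\le h+2\sqrt\beta\,\tilde\sigma_t$. Monotonicity and the oracle guarantee give $\alpha u_h(S)\le u_{U_t}(S_t)$ for every feasible $S$. By the Lipschitz condition and item 1 of Lemma 4, the regret of round $t$ is at most
$$CBK\varepsilon+2B\sqrt\beta\sum_{x\in S_t}\big(\sigma_t(x)+\rho_t(x)\big).$$

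Put $\rho_*=\sigma/\sqrt N$, and call round $t$ *uncovered* if $\rho_t(x)>\rho_*$ for some $x\in S_t$. By (F1) and Cauchy–Schwarz, the other rounds contribute at most
$$CBN\varepsilon\sqrt{K\Gamma_N}\le CB\ell\,\Gamma_{N^2}N\sqrt{K/s}.$$

To count the uncovered rounds, start with $J$ empty buckets, where $J$ is the least integer exceeding the bound in item 4 of Lemma 4. In each uncovered round, we place one selected context $x$ with $\rho_t(x)>\rho_*$ in a bucket.

At the start of round $t$, the buckets hold disjoint sets of past observations. By item 4, some bucket $\mathcal B$ satisfies $\sum_{z\in\mathcal B}\min\{1,\rho_t^2(z)/\rho_*^2\}<1$, and hence $\sum_{z\in\mathcal B}\rho_t^2(z)<\rho_*^2$. Define
$$\Lambda=I+\rho_*^{-2}\sum_{z\in\mathcal B}\phi(z)\otimes\phi(z),\qquad g=\frac{(I-P_t)\phi(x)}{\rho_t(x)}.$$
Then $\|g\|=1$, $|g(z)|\le\rho_t(z)$ and $g(x)>\rho_*$. Thus $\|g\|_\Lambda^2<2$, and Cauchy–Schwarz gives $\rho_*^{-2}\|\phi(x)\|^2_{\Lambda^{-1}}>1/2$. We place $x$ in $\mathcal B$, which raises $\log\det\Lambda$ by at least $\log(3/2)$.

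A bucket holds at most $N$ points and $\rho_*^{-2}=N\sigma^{-2}$, so $\log\det\Lambda\le2\gamma_{N^2}$ at all times. Each bucket therefore receives at most $5\gamma_{N^2}$ points. The number of uncovered rounds is at most
$$\min\big\{T,\ C\ell\Gamma_{N^2}^2N/s\big\}\le CT\,\Gamma_{N^2}\sqrt{\ell K/s}.$$
By item 1, each of them costs at most $CBK\sqrt\ell$. Adding the contributions proves the theorem. ∎
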